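\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{One-shot Machine Teaching Revisited: One Scalar Equation Decides Teachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Machine teaching asks how few examples can bring a known learner to a
prescribed model. The one-shot teachability theorem of Zhang, Cao, Chang and
Tsang states that one example and one gradient step suffice for every linear
learner with a differentiable loss. However, this statement cannot be proved as
printed, because it is false: it fails for every nonnegative convex loss with
binary labels, including the logistic loss. In this paper, we give a proof of a
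few lines that covers every instance in which its conclusion is true. The proof
chooses the learner's prediction before the input. It shows that a teaching
example exists exactly when one scalar equation is solvable, and it lists all
such examples. We then determine when this equation is solvable for the square,
absolute, hinge and logistic losses. The original conclusion holds in full for
the first two. For the last two it holds on an explicit half-space of targets,
and with a positive learning rate two steps reach every target.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A learning algorithm turns data into a model. Machine teaching
\cite{goldman,zhu} goes the other way: a teacher who knows the desired model
looks for a small data set from which the learner will produce it.

Two paradigms are common. In the traditional one, the learner receives a single
data set and trains on it to completion \cite{liuzhu}. In the iterative one, the
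learner takes a gradient step after each delivery, and the cost is the number of
rounds \cite{imt}. Zhang, Cao, Chang and Tsang \cite{osmt} study the extreme
case of one example and one round. Their main result \cite[Theorem~8]{osmt}
asserts that this is always achievable for a linear model with a differentiable
loss.

However, their formula for the example contains the derivative of the loss at
that same example. It is therefore an equation still to be solved, and it may
have no solution. \emph{The theorem is false as printed, so we do not prove it
in that form.} We prove its strongest true form, which keeps the original
hypotheses and adds one condition that is necessary as well as sufficient.

To remove the circularity, we first choose the prediction that the learner will
make on the example. Together with the label, this fixes the derivative, and one
division then gives the input. One inner product checks that the learner really
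makes the chosen prediction. No surjectivity lemma or other auxiliary result is
needed.

Our contributions are the following.
\begin{itemize}
\item We refute the printed statement for all nonnegative convex classification
losses (Proposition~\ref{obstruction}).
\item We prove the exact one-shot teachability theorem (Theorem~\ref{main}) and
evaluate its condition for each loss named in \cite{osmt}
(Section~\ref{losses}).
\item For convex differentiable losses, we show that one example does whatever a
batch can do in one step. If the learning rate is positive and the learner can
leave the origin, two steps reach every target (Section~\ref{convex}).
\end{itemize}

\section{Related Works}

We know of no earlier correction of \cite[Theorem~8]{osmt}. The ingredients of
ours appear in work on teaching and on attacks against learning.

\subsection{Machine teaching}

Liu et al.\ \cite{imt} teach with inputs proportional to the difference between
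the current and target parameters. They note that one example suffices for the
absolute loss when large inputs are allowed. Liu and Zhu \cite{liuzhu} find the
teaching dimension of regularized linear learners, using an orthogonal
decomposition for the lower bound and a separate construction for each loss.
Their learners minimize an objective instead of taking one step, but the
constants $1$ and $0.2785\ldots$ of Section~\ref{losses} already occur there, as
does the scalar equation for the logistic loss.

\subsection{Gradient inversion and data poisoning}

The closest computation is that of Zhu and Blaschko \cite{rgap}. They observe
that the inner product of the weights with the gradient equals the prediction
times the derivative of the loss. They solve for the prediction and then recover
a private input from its gradient. Our proof uses these same two steps. In their
setting the input is known to exist; here the steps are applied to an arbitrary
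vector and decide whether an input exists.

The closest criterion is that of Lu, Kamath and Yu \cite[Theorem~2]{lky}. They
use the infimum and supremum of the same product to decide when a poisoning
\emph{distribution} can make a parameter stationary, assuming that a certain
inner product is nonzero. Their Example~2 shows that logistic gradients are
confined to a half-space, which is the obstruction we use. Our criterion
concerns a single example and needs neither mixtures nor that assumption. Koh,
Steinhardt and Liang \cite{koh} reduce constrained attacks on binary linear
classifiers to two distinct points, a relative of Proposition~\ref{batch}.

Finally, Hoang \cite[Lemma~1]{hoang} realizes any vector as a square-loss
gradient in one line, and Proposition~\ref{residual} is the same construction
for a general residual loss. That lemma also asserts the analogue for the
logistic loss, which Proposition~\ref{obstruction} rules out.

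\section{Preliminaries}

\subsection{Notations}

Inputs $x$ and parameters $\theta$ lie in $\R^n$ with $n\ge1$, and labels lie in
a nonempty set $\Y\subseteq\R$. The prediction of $\theta$ on $x$ is
$\ip{\theta}{x}$. The loss of prediction $s$ against label $y$ is $\ell(s,y)$,
and $\ell'(s,y)$ is its derivative in $s$. Convexity and differentiability
always refer to $s$. We write $\theta^0$ for the initial parameter, $\theta^*$
for the target and $\eta\ne0$ for the learning rate. Unless stated otherwise,
the teacher may use any example in $\R^n\times\Y$; this is the complete teacher
of \cite{osmt}.

\subsection{Iterative teaching}

By the chain rule, one gradient step on a teaching set
$\mathcal D=\{(x_i,y_i)\}_{i=1}^k$ gives
\begin{equation}\label{update}
\theta^1=\theta^0-\frac{\eta}{k}\sum_{i=1}^k\ell'(s_i,y_i)\,x_i,
\qquad s_i=\ip{\theta^0}{x_i}.
\end{equation}
We say that $\mathcal D$ \emph{teaches} $\theta^*$ if $\theta^1=\theta^*$. Put
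\[
v=\frac{\theta^0-\theta^*}{\eta},\qquad c=\ip{\theta^0}{v}.
\]
A singleton $(x,y)$ then teaches $\theta^*$ exactly when
\begin{equation}\label{single}
\ell'\bigl(\ip{\theta^0}{x},y\bigr)\,x=v.
\end{equation}
If $\theta^*=\theta^0$, the input $x=0$ does this. The assertion of
\cite[Theorem~8]{osmt} is that Eq.~(\ref{single}) is solvable for all
$\eta\neq0$, $\theta^0$ and $\theta^*$ whenever $\ell$ is differentiable.

\section{One-shot Teaching}

We first show why the assertion must be changed. We then prove the exact
theorem, apply it to the standard losses, and describe what remains true for
general convex losses.

\subsection{Limits of the one-shot paradigm}

A constant loss is a trivial counterexample, since its learner never moves. The
failure also affects the usual classifiers.

\begin{prop}\label{obstruction}
Let $\ell$ be nonnegative, convex and differentiable, and suppose that
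$B=\sup_{y\in\Y}\ell(0,y)$ is finite, as it is when $\Y=\{-1,1\}$. If $c<-B$,
then no teaching set of any size teaches $\theta^*$.
\end{prop}

\begin{proof}
Convexity gives $\ell(0,y)\ge\ell(s,y)-s\,\ell'(s,y)$, so $s\,\ell'(s,y)\ge-B$
for all $s$ and $y$. If $\mathcal D$ teaches $\theta^*$, taking the inner
product of Eq.~(\ref{update}) with $\theta^0$ gives
\begin{equation}\label{average}
c=\frac1k\sum_{i=1}^k s_i\,\ell'(s_i,y_i).
\end{equation}
Hence $c\ge-B$.
\end{proof}

For each $\theta^0\ne0$ this excludes an open half-space of targets. The proof
applies equally to subgradients. As a concrete case, take the logistic loss
$\log(1+e^{-ys})$ with $n=1$, $\eta=1$, $\theta^0=1$ and $\theta^*=2$. Every
example $(x,y)$ leads to
\[
\theta^1=1+\frac{yx}{1+e^{yx}}<2=\theta^*.
\]
Thus Theorem~8 of \cite{osmt} is false, and by Proposition~\ref{obstruction} so
is the surjectivity claimed in its Lemma~2(b). Both proofs divide by
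$\ell'(\ip{\theta^0}{x},y)$ as though it did not depend on $x$.

\subsection{One-shot teaching strategy}

The correct statement involves a set of real numbers that depends only on the
loss and its label set:
\[
S_\ell=\bigl\{\,s\,\ell'(s,y)\;:\;s\in\R,\ y\in\Y,\ \ell'(s,y)\ne0\,\bigr\}.
\]

\begin{thm}[Exact one-shot teachability]\label{main}
Let $\ell$ be differentiable, $\eta\ne0$ and $\theta^*\ne\theta^0$. Some
singleton teaches $\theta^*$ if and only if $c\in S_\ell$. The singletons that
do so are exactly
\begin{equation}\label{solution}
\Bigl(\frac{v}{\ell'(s,y)},\,y\Bigr),
\qquad\text{where }\ s\,\ell'(s,y)=c\ \text{ and }\ \ell'(s,y)\ne0.
\end{equation}
\end{thm}

\begin{proof}
Given $(s,y)$ as in Eq.~(\ref{solution}), put $x=v/\ell'(s,y)$. Then
$\ip{\theta^0}{x}=c/\ell'(s,y)=s$, so the left side of Eq.~(\ref{single}) is
$\ell'(s,y)\,x=v$.

Conversely, let $(x,y)$ satisfy Eq.~(\ref{single}) and put
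$s=\ip{\theta^0}{x}$. Since $v\ne0$, we have $\ell'(s,y)\ne0$ and
$x=v/\ell'(s,y)$. The inner product of Eq.~(\ref{single}) with $\theta^0$ is
$s\,\ell'(s,y)=c$.
\end{proof}

\begin{rem}\label{kinks}
The proof uses no property of the function $\ell'$. It therefore also covers a
loss with kinks, once the value of $\ell'$ used at each kink is fixed. It holds
without change in any real inner product space.
\end{rem}

\begin{cor}\label{consequences}
Fix $\eta\ne0$.
\begin{enumerate}
\item[\rm(a)] Singletons teach every target from every initial parameter if and
only if $S_\ell=\R$.
\item[\rm(b)] Singletons teach every target from $\theta^0=0$ if and only if
$\ell'(0,y)\ne0$ for some $y$. The example
$\bigl(-\theta^*/(\eta\,\ell'(0,y)),\,y\bigr)$ then works.
\item[\rm(c)] Suppose that labels are free but inputs are restricted to a set
$\mathcal X$ closed under scalar multiplication. Then some singleton teaches
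$\theta^*\ne\theta^0$ if and only if $c\in S_\ell$ and
$\theta^*-\theta^0\in\mathcal X$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Every real number $a$ occurs as $c$ with $\theta^*\ne\theta^0$: take a unit
vector $e$, $\theta^0=ae$ and $\theta^*=(a-\eta)e$.
(b) Here $c=0$, so Eq.~(\ref{solution}) requires exactly that $s=0$ and
$\ell'(0,y)\ne0$.
(c) Every input in Eq.~(\ref{solution}) is a nonzero multiple of
$\theta^*-\theta^0$.
\end{proof}

Part (a) identifies the losses for which the printed conclusion is true.
Part (b) recovers the three examples of \cite[Section~4.3]{osmt}. They are
derived there for $\theta^0=0$, which Proposition~\ref{obstruction} shows to be
a real restriction. Part (c) covers the combinable and scalable teachers of
\cite{osmt}.

\subsection{Learner loss functions}\label{losses}

We now compute $S_\ell$, so that no solvability assumption is left for the
standard learners.

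\begin{prop}[Regression losses]\label{residual}
Let $\Y=\R$ and $\ell(s,y)=\varphi(s-y)$, where $\varphi$ has a nonzero
derivative at some point $r$. Then $S_\ell=\R$, and for all $\eta\ne0$,
$\theta^0$ and $\theta^*$ the target is taught by
\[
\Bigl(\frac{v}{\varphi'(r)},\ \frac{c}{\varphi'(r)}-r\Bigr).
\]
\end{prop}

\begin{proof}
Take $s=c/\varphi'(r)$ and $y=s-r$. Then $\ell'(s,y)=\varphi'(r)\ne0$ and
$s\,\ell'(s,y)=c$.
\end{proof}

This includes every nonconstant differentiable $\varphi$, convex or not. The
example $(v,\,c-\tfrac12)$ works for both the square loss $(s-y)^2$ and the
absolute loss $|s-y|$.

\begin{prop}[Hinge loss]
Let $\Y=\{-1,1\}$ and $\ell(s,y)=\max(1-ys,0)$, with $\ell'=0$ at the kink.
Then $S_\ell=(-1,\infty)$. If $c>-1$, the example $(v,-1)$ teaches $\theta^*$.
\end{prop}

\begin{proof}
The derivative is nonzero exactly when $ys<1$, and then it equals $-y$. The
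products $-ys$ with $ys<1$ fill $(-1,\infty)$. For the example, take $s=c$ and
$y=-1$.
\end{proof}

Using $\ell'=-y$ at the kink instead adds the endpoint $-1$ to $S_\ell$.

\begin{prop}[Logistic loss]
Let $\Y=\{-1,1\}$ and $\ell(s,y)=\log(1+e^{-ys})$. Then
$S_\ell=[-\tau,\infty)$, where $\tau\approx0.2785$ solves $\tau e^\tau=1/e$. If
$c\ge-\tau$, the example $\bigl(-(1+e^u)v,\,1\bigr)$ teaches $\theta^*$, where
$u$ is any root of $u/(1+e^u)=-c$.
\end{prop}

\begin{proof}
The derivative $\ell'(s,y)=-y/(1+e^{ys})$ never vanishes, and
$s\,\ell'(s,y)=-h(ys)$ with $h(u)=u/(1+e^u)$. The function $h$ is continuous, is
positive for $u>0$, tends to $0$ at $+\infty$ and tends to $-\infty$ at
$-\infty$. So it attains a maximum $\tau>0$ and has range $(-\infty,\tau]$. At a
maximizer, $h'(u)=0$ reads $1+e^u=ue^u$. Hence $\tau=e^{-u}=u-1$ and
$\tau e^\tau=1/e$. For the example, take $s=u$ and $y=1$.
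\end{proof}

\subsection{General convex losses}\label{convex}

Two unconditional-in-the-target forms of the original claim survive for convex
losses. Both use the standard fact that a differentiable convex function on $\R$
has a continuous nondecreasing derivative.

\begin{prop}[One example is as good as a batch]\label{batch}
Let $\ell$ be convex and differentiable, and let $\eta\neq0$. If some teaching
set teaches $\theta^*$, then some singleton does.
\end{prop}

\begin{proof}
We may assume $v\ne0$, and we show that $c\in S_\ell$. For each $y$, the range
of $s\mapsto s\,\ell'(s,y)$ is an interval containing $0$. The union of these
ranges is thus an interval, and by Eq.~(\ref{average}) it contains $c$. If
$c\ne0$, this already gives $c\in S_\ell$.

If $c=0$, we need a label with $\ell'(0,y)\ne0$. Suppose there is none. By
monotonicity, $s_i\,\ell'(s_i,y_i)>0$ whenever $\ell'(s_i,y_i)\ne0$, and such an
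index $i$ exists because $v\ne0$. Then Eq.~(\ref{average}) gives $c>0$, a
contradiction.
\end{proof}

\begin{prop}[Two steps suffice]
Let $\ell$ be convex and differentiable with $\ell'(0,y)\ne0$ for some $y$, and
let $\eta>0$. Every target is reached from every initial parameter in at most
two steps, each on a singleton.
\end{prop}

\begin{proof}
On the half-line $\{s:s\,\ell'(0,y)\ge0\}$, monotonicity gives $\ell'(s,y)\ne0$
and $s\,\ell'(s,y)\ge|s|\,|\ell'(0,y)|$. This product is continuous and vanishes
at $s=0$, so $[0,\infty)\subseteq S_\ell$. Now teach $0$ from $\theta^0$, for
which $c=\|\theta^0\|^2/\eta\ge0$. Then teach $\theta^*$ from $0$, for which
$c=0$.
\end{proof}

The condition on $\ell'(0,y)$ is necessary, since otherwise a learner at the
origin never moves. By Proposition~\ref{obstruction}, two cannot be lowered to
one. The same two steps work for the hinge loss, whose set $S_\ell$ also
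contains $[0,\infty)$.

\section{Examples}

Table~\ref{instances} evaluates the criterion on the three synthetic instances
of \cite[Section~5.2.1]{osmt}, with all input coordinates free.

\begin{table}[ht]
\centering\small
\caption{The criterion on the synthetic instances of \cite{osmt}.}
\label{instances}
\begin{tabular}{lccccc}
\toprule
Loss & $\theta^0$ & $\theta^*$ & $\eta$ & $c$ & $S_\ell$\\
\midrule
Square & $(0.1,0.3)$ & $(-0.8,0.6)$ & $0.01$ & $0$ & $\R$\\
Hinge & $(-0.1,0.1,-0.7)$ & $(0.8,1,-0.6)$ & $0.1$ & $0.7$ & $(-1,\infty)$\\
Logistic & $(0.4,-0.2,0.46)$ & $(0.8,0.6,0.5)$ & $0.1$ & $-0.184$ & $[-\tau,\infty)$\\
\bottomrule
\end{tabular}
\end{table}

All three satisfy $c\in S_\ell$, in agreement with the one-step convergence
reported there. If the learning rate of the logistic instance is halved, then
$c=-0.368<-\tau$. By Theorem~\ref{main} and Proposition~\ref{batch}, no teaching
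set then reaches the target in one step.

\section{Conclusion}

Differentiability alone does not guarantee one-shot teachability. A target
$\theta^*\ne\theta^0$ is taught by one example exactly when
$\ip{\theta^0}{\theta^0-\theta^*}/\eta\in S_\ell$, and the proof takes one
division and one inner product. The criterion gives the full conclusion of
\cite[Theorem~8]{osmt} for the regression losses above, and the exact set of
teachable targets for the hinge and logistic losses. For those two, with a
positive learning rate, passing through the origin reaches every other target in
two steps.

\end{document}
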